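# Exact Inflation in a Multivariate Ensemble Kalman Filter with a Perfect Linear Model: Sharp Ensemble Sizes for Finite Step Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popov and Sandu showed that inflation makes a scalar square-root ensemble Kalman filter agree with the Kalman filter in expectation. We treat every dimension, including undersampled ensembles, for perfect, invertible, time-varying linear models with Gaussian initial errors and linear Gaussian observations. When the initial covariance is known, an exact inflation matrix exists if and only if the number $N$ of anomalies exceeds the accumulated degrees of freedom for signal, $\nu$. It is unique, and for $N>\nu+1$ its eigenvalues lie between $N/(N-\nu)$ and $N/(N-\nu-1)$. If $N$ exceeds the limit of $\nu$ by more than three, the observed part of the inflated filter converges almost surely to that of the Kalman filter, with a dimension-free bound on the discrepancy summed over all steps. When the initial covariance is unknown, exact adaptive inflation exists if and only if $N$ exceeds the rank of the accumulated information matrix.

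## 1 Introduction

This paper determines how large an ensemble must be for inflation to remove the sampling bias of a square-root filter with a perfect linear model. We consider two cases: known and unknown initial covariance.

The ensemble Kalman filter (EnKF) [2] inserts a sample covariance into the Kalman formulas. These are nonlinear in the covariance, so an unbiased input gives a biased analysis. Inflation [3] is the usual remedy, and large-ensemble expansions give approximate values for it [4, 5].

Popov and Sandu [1] gave an exact theory for one state variable. Using the true initial variance, they constructed increasing factors $1\le\theta_i\le N/(N-2)$ which, together with a mean correction, remove the bias at every step. They also proved convergence in the step limit, almost surely under a growth condition on the model. Their multivariate extension consists of decoupled scalar filters. They left the general multivariate and undersampled cases as future work, and we settle both for perfect linear models.

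Later multivariate results bound the error of one update [6], or bound it uniformly in time [7, 8]. They do not remove the bias. For perfect models, asymptotic forgetting of the initial covariance is studied in [9]. Hotta and Ota [10] observed that the ensemble size bounds the degrees of freedom for signal of an EnKF. The necessity half of our first threshold is their observation.

The closest results on bias removal concern sketched ridge regression. There the scalar factor $N/(N-\nu)$ is exact for determinantal sketches of random size [11], and asymptotically exact for independent samples [12]. Rhee [13] finds a unique matrix penalty that calibrates fixed-size volume sampling. The exact results of [11, 13] use determinantal sampling laws. For the independent Gaussian ensemble of the EnKF, we show that in general no scalar factor is exact.

Sections 2 and 3 give the assumptions and the closed form of the Kalman filter. Section 4 treats a known initial covariance. It contains the threshold and bounds for exact inflation (Theorem 4.1), sufficient conditions for monotonicity in time (Theorem 4.3), and finite ensemble convergence (Theorem 4.5). Section 5 gives the threshold when the initial covariance is unknown, which removes a hypothesis of [1] even in the scalar case. The Wishart estimates are proved in Appendix A.

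## 2 Background

We write $\preceq$ for the Loewner order and $\|\cdot\|$ for the Euclidean or Frobenius norm.

**Assumption 2.1 (Initial state).** The true initial state is $x_0^{\rm t}\sim\mathcal N(x_0,P_0)$ in $\mathbb R^n$, with $P_0\succ0$.

**Assumption 2.2 (Perfect model).** The truth obeys $x^{\rm t}_{i+1}=L_ix^{\rm t}_i$, where the $L_i$ are arbitrary deterministic invertible matrices.

**Assumption 2.3 (Observations).** We observe $y_i=H_ix_i^{\rm t}+\eta_i$, with arbitrary deterministic $H_i$ and $\eta_i\sim\mathcal N(0,R_i)$, $R_i\succ0$.

**Assumption 2.4 (Initial sampling).** The EnKF starts from the mean $x_0$ and the anomalies $A_0=P_0^{1/2}G$, where $G$ is an $n\times N$ standard Gaussian matrix. The variables $G,x_0^{\rm t},\eta_0,\eta_1,\dots$ are independent.

As in [1], the anomalies are decoupled from the mean, and anomalies $A$ have sample covariance $AA^\top/N$. A square-root filter transforms them so that the mean and sample covariance follow the Kalman recursion. We use no other property of the filter, and no localization.

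## 3 The Kalman Filter with a Perfect Model

### 3.1 Definition of the propagators

Let $\bar x_i=L_{i-1}\cdots L_0x_0$. The matrix versions of the three sequences of [1], normalized by the prior, are
$$M_i=L_{i-1}\cdots L_0P_0^{1/2},\qquad S_i=\sum_{l=0}^iM_l^\top H_l^\top R_l^{-1}H_lM_l,\qquad B_i=\sum_{l=0}^iM_l^\top H_l^\top R_l^{-1}(y_l-H_l\bar x_l).$$
We set $S_i=0$ and $B_i=0$ for $i<0$. Define
$$\mathcal C(P,S)=P(I+SP)^{-1},\qquad C_i=(I+S_i)^{-1},\qquad Q_i=I-C_i,\qquad \nu_i=\operatorname{tr}Q_i .$$
The number $\nu_i$ is the accumulated *degrees of freedom for signal*. It increases to a limit $\nu_\infty\le n$, and it can be far smaller than the rank of $S_i$. For example, if $S_i$ has eigenvalues $1,2^{-2},\dots,n^{-2}$, then $\nu_i<2$ for every $n$.

### 3.2 Properties of the Kalman filter

The following closed form is standard (compare [9]).

**Lemma 3.1.** Start the Kalman recursion from mean $x_0$ and covariance $P_0^{1/2}PP_0^{1/2}$, with $P\succeq0$. Its analysis mean and covariance at step $i$ are
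$$\bar x_i+M_i\,\mathcal C(P,S_i)B_i,\qquad M_i\,\mathcal C(P,S_i)M_i^\top .$$
The forecast is given by the same formulas with $S_{i-1},B_{i-1}$ in place of $S_i,B_i$.

*Proof.* Write the state as $\bar x_i+M_iz$ with prior $z\sim\mathcal N(0,P)$. For $P\succ0$, the posterior of $z$ has precision $P^{-1}+S_i$ and mean $(P^{-1}+S_i)^{-1}B_i$. Singular $P$ follows by continuity. ∎

The true Kalman filter $(x_i^{\rm a},P_i^{\rm a})$ is the case $P=I$. Under our assumptions $B_i=S_iz+e_i$, with independent $z\sim\mathcal N(0,I)$ and $e_i\sim\mathcal N(0,S_i)$. Hence
$$C_iB_i\sim\mathcal N(0,Q_i).\tag{3.1}$$

We call deterministic matrices $F_i$ *observed with window $\ell$* if
$$M_i^\top F_i^\top F_iM_i\preceq S_i-S_{i-\ell}\qquad\text{for all }i\ge0 .$$
The choice $F_i=R_i^{-1/2}H_i$, $\ell=1$, qualifies for every model. If the last $\ell$ observations always carry information at least $c^2I$ about the current state (uniform observability), we may take $F_i=cI$ for $i\ge\ell$ and $F_i=0$ before.

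**Lemma 3.2.** If the $F_i$ are observed with window $\ell$, then $\sum_i\|F_iM_iC_i\|^2\le\ell\nu_\infty$.

*Proof.* With $\Delta=S_i-S_{i-\ell}$,
$$C_{i-\ell}-C_i=C_i\Delta C_i+C_i\Delta C_{i-\ell}\Delta C_i\succeq C_i\Delta C_i .$$
Thus $\|F_iM_iC_i\|^2\le\nu_i-\nu_{i-\ell}$, and the sum telescopes. ∎

## 4 The Inflated Multivariate Ensemble Kalman Filter

### 4.1 Definition of exact inflation

Inflation by a deterministic matrix $\Theta\succeq0$ replaces the initial anomalies by $P_0^{1/2}\Theta^{1/2}G$. In law, this covers every deterministic linear map of the state space applied to the anomalies. By Lemma 3.1, the output at step $i$ is determined by
$$\hat P_\Theta=\tfrac1N\Theta^{1/2}W\Theta^{1/2},\qquad W=GG^\top,\qquad \hat C_i=\mathcal C(\hat P_\Theta,S_i).$$
We call $\Theta$ *exact at step $i$* if $\mathbb E\hat C_i=C_i$. Since $M_i$ is invertible, this holds if and only if the expected analysis covariance is $P_i^{\rm a}$. It also makes the expected analysis mean equal to $x_i^{\rm a}$ for every fixed sequence of observations.

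### 4.2 Optimal inflation matrices

**Theorem 4.1 (Exact inflation).** Under Assumptions 2.1–2.4, fix a step $i$.

1. An exact inflation matrix exists if and only if $N>\nu_i$. If $N\le\nu_i$, no random initial covariance of rank at most $N$ gives expected analysis covariance $P_i^{\rm a}$.
2. For $N>\nu_i$, the exact matrix $\Theta_i$ is unique, commutes with $S_i$, and satisfies
$$(N-\nu_i)I-Q_i\ \preceq\ N\Theta_i^{-1}\ \preceq\ (N-\nu_i)I.\tag{4.1}$$
3. If $s_j>s_k>0$ are eigenvalues of $S_i$, the corresponding eigenvalues of $\Theta_i$ satisfy $\theta_j>\theta_k$. In that case no scalar factor is exact.

*Proof.* We drop the index $i$.

*Necessity.* If $\hat P$ has rank at most $N$, then $S\,\mathcal C(\hat P,S)$ has at most $N$ nonzero eigenvalues, all below one. Exactness gives $\nu=\mathbb E\operatorname{tr}(S\hat C)<N$.

Now let $N>\nu$. Any exact $\Theta$ is invertible, because $\Theta=\mathbb E\hat P_\Theta\succeq\mathbb E\hat C=C$.

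*Invertible $S$.* Put $K=NS^{-1/2}\Theta^{-1}S^{-1/2}$ and $U=(K+W)^{-1}$. Then
$$S^{1/2}\hat CS^{1/2}\overset{d}{=}I-K^{1/2}UK^{1/2}.\tag{4.2}$$
Work in an eigenbasis of $K$, with eigenvalues $\kappa_j$. Changing the signs of rows of $G$ shows that $\mathbb EU$ is diagonal. Therefore $\Theta$ is exact if and only if $Q$ is diagonal in this basis and its entries $q_j=s_j/(1+s_j)$ satisfy
$$1-\kappa_j\,\mathbb EU_{jj}=q_j\qquad(1\le j\le n).\tag{4.3}$$

We solve (4.3) by a convexity argument of the kind used in [13, 14]. Write $\kappa_j=e^{-z_j}$ and expand in principal minors:
$$\mathcal J(z)=\mathbb E\log\det(I+K^{-1}W)=\mathbb E\log\sum_{|T|\le N}e^{\sum_{j\in T}z_j}\det W_{TT}.$$
The left side of (4.3) is $\partial_j\mathcal J$. The Hessian is the expected covariance of the indicator vector of a random set $T$, drawn with probabilities proportional to the summands. It is positive definite, since the empty set and all singletons have positive weight.

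Each $\log\det W_{TT}$ with $|T|\le N$ is integrable, so
$$\mathcal J(z)\ge\max_{|T|\le N}\sum_{j\in T}z_j-\text{const}.$$
This maximum is the support function of $\{p\in[0,1]^n:\sum_jp_j\le N\}$, and $q$ lies in the interior of that set. Hence $\mathcal J(z)-q\cdot z$ is coercive and has exactly one critical point.

By uniqueness and permutation symmetry, $q_j=q_k$ implies $\kappa_j=\kappa_k$. Thus $K$ does not depend on the choice of eigenbasis of $S$. This proves existence, uniqueness and commutation.

By (4.3), the numbers $\omega_j=1/\mathbb EU_{jj}-\kappa_j$ satisfy
$$\omega_j=s_j\kappa_j=N/\theta_j .\tag{4.4}$$
Lemma A.2 now gives (4.1) and part 3.

*Singular $S$.* Split the rows of $A=\Theta^{1/2}G$ into $A_1$, in the range of $S$, and $A_2$, in its kernel. We have
$$\hat C=A(NI+A_1^\top S_{11}A_1)^{-1}A^\top .$$
The $(1,1)$ block is the problem just solved, and it determines $\Theta_{11}$. Write $A_2=\beta A_1+A'$, where $A'$ is independent of $A_1$ and its columns have covariance $\Theta'$. Then $\mathbb E\hat C_{21}=\beta C_{11}$, so exactness requires $\beta=0$. With $\beta=0$,
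$$\mathbb E\hat C_{22}=\Theta'\,\mathbb E\operatorname{tr}(NI+A_1^\top S_{11}A_1)^{-1}=\frac{N-\nu}{N}\,\Theta' .$$
This equals $C_{22}=I$ exactly when $\Theta'=\frac N{N-\nu}I$, which satisfies (4.1). ∎

*Remark.* Both sides of (4.1) are sharp. The right side is an equality on $\ker S_i$. For the left side, let $S_i$ have fixed rank $d\le N-2$, with nonzero eigenvalues tending to infinity. On its range $K\to0$, and the inverse Wishart mean [15] gives $\omega_j\to N-d-1$. Thus $\theta_j\to N/(N-d-1)$. The case $d=1$ is the factor $N/(N-2)$ of [1].

Write $\Theta(S)$ for the exact matrix belonging to $S$.

**Lemma 4.2.** If $S^{(l)}\to S$ and the matrices $\Theta(S^{(l)})$ are bounded, they converge to $\Theta(S)$.

*Proof.* Since $0\preceq\hat C\preceq\hat P_\Theta$, dominated convergence shows that every limit point is exact for $S$. The exact matrix is unique. ∎

We next show that the inflation grows with time. Unlike in the scalar case, the eigenvectors of $S_i$ may rotate.

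**Theorem 4.3 (Monotonicity).** We have $\Theta_i\preceq\Theta_{i+1}$ if either

1. $N>\nu_{i+1}$ and $S_i$ commutes with $S_{i+1}$, or
2. $N>3\nu_{i+1}+21$.

*Proof.* We have $Q_i\preceq Q_{i+1}$. We show that $\Omega=N\Theta^{-1}$ decreases as $Q$ moves along the segment from $Q_i$ to $Q_{i+1}$. Assume first that $Q_i\succ0$, and use the notation $Z,\zeta,m,\sigma$ of Appendix A at the current $Q$.

Differentiating (4.3) shows that the Hessian of $\mathcal J$ is $D-V$, where
$$D=\operatorname{diag}\big(q_j(1-q_j)\big),\qquad V_{jk}=\kappa_j\kappa_k\operatorname{Var}U_{jk}=D_{jj}D_{kk}\,\mathbb EZ_{jk}^2 .$$
Since $D-V\succ0$ and $V$ has nonnegative entries, $D^{-1}V$ has spectral radius below one by the Perron–Frobenius theorem. By (4.4), $\log\omega_j=\log\frac{q_j}{1-q_j}-z_j$. The Neumann series therefore gives
$$\beta_{jk}:=-\frac{\partial\omega_j}{\partial q_k}=\omega_j\big[(D-V)^{-1}-D^{-1}\big]_{jk}\ge\omega_j\,\mathbb EZ_{jk}^2\ge0 .\tag{4.5}$$
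This proves case 1 for $S_i\succ0$. It also shows that $\Theta(S+\epsilon I)$ stays bounded as $\epsilon\downarrow0$, so Lemma 4.2 covers singular matrices.

For case 2, add the same small positive definite matrix to both endpoints, so that the first is invertible with simple spectrum. This suffices by (4.1) and Lemma 4.2. Eigenvalues and eigenvectors can be chosen analytically along the segment. Hence $\Omega$ is continuously differentiable, and the spectrum of $Q$ is simple except at finitely many points. At the other points, in an eigenbasis of $Q$,
$$-\dot\Omega_{jj}=\sum_k\beta_{jk}\dot Q_{kk},\qquad-\dot\Omega_{jk}=\lambda_{jk}\dot Q_{jk},\qquad\lambda_{jk}=\frac{\omega_k-\omega_j}{q_j-q_k}>0\quad(j\ne k).$$

Put $\varepsilon=(1-\sigma^2)/N$ and $\beta=(m-1)\varepsilon$. By (4.5) and Lemmas A.2 and A.4, $\beta_{jk}\ge\beta$ for all $j,k$. For $q_j>q_k$, substituting $\kappa=\omega(1-q)/q$ in (A.4) gives
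$$\lambda_{jk}=\zeta_{jk}\big[\omega_k+\lambda_{jk}q_k(1-q_j)\big]\le\zeta_{jk}(m+\lambda_{jk}/4).$$
Lemmas A.3 and A.4 give $\zeta_{jk}\le\sigma^2-\varepsilon$. Hence $\lambda_{jk}\le2\beta$ as soon as
$$N\sigma^2m\le(1-\sigma^2)\big[m+2(m-1)(1-\sigma^2/4)\big].$$
In case 2 we have $m\ge21$, $2N\le3m-21$, and $\sigma^2m=2+7/(m-3)\le2.4$. The left side is then at most $3m-10.5$. The right side is at least $3m-2-3.5\sigma^2m\ge3m-10.4$. So $\lambda_{jk}\le2\beta$.

By linearity it remains to treat $\dot Q=bb^\top$. For a vector $a$, let $c_+$ and $c_-$ be the sums of the positive and negative parts of the numbers $a_jb_j$. Then
$$-a^\top\dot\Omega a\ge\beta\|a\|^2\|b\|^2-4\beta c_+c_-\ge0,$$
because $4c_+c_-\le(c_++c_-)^2\le\|a\|^2\|b\|^2$. ∎

As in [1], the filter need not be restarted at each step.

**Lemma 4.4 (Step-wise inflation and correction).** Suppose $N>\nu_i$ for all $i$. Put $\Theta_{-1}=I$ and $T_i(\Theta)=M_i(I+\hat P_\Theta S_{i-1})^{-1/2}\Theta^{1/2}$, using the principal square root. Before the $i$-th analysis, multiply the anomalies by $\Phi_i$ and add $\psi_i$ to the mean, where
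$$\Phi_i=T_i(\Theta_i)T_i(\Theta_{i-1})^{-1},\qquad\psi_i=M_i\big[\mathcal C(\hat P_{\Theta_i},S_{i-1})-\mathcal C(\hat P_{\Theta_{i-1}},S_{i-1})\big]B_{i-1}.$$
Then the analysis mean and covariance at each step $i$ equal those obtained by inflating once, initially, with $\Theta_i$.

*Proof.* Since $(I+PS)^{-1/2}P(I+SP)^{-1/2}=\mathcal C(P,S)$, initial inflation by $\Theta$ gives the forecast covariance $T_i(\Theta)WT_i(\Theta)^\top/N$. By Lemma 3.1, $\Phi_i$ and $\psi_i$ turn the forecast moments for $\Theta_{i-1}$ into those for $\Theta_i$. The claim follows by induction. ∎

### 4.3 Convergence with a finite ensemble

Let $\Delta x_i$ and $\Delta P_i$ be the analysis mean and covariance of the filter of Lemma 4.4 minus those of the Kalman filter. We write $\mathbb E_G$ for expectation over the ensemble alone.

**Theorem 4.5 (Finite ensemble convergence).** Under Assumptions 2.1–2.4, suppose $m=N-\nu_\infty>0$, and let the $F_i$ be observed with window $\ell$.

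1. At every step and for all observations, $\mathbb E_G\Delta x_i=0$ and $\mathbb E_G\Delta P_i=0$.
2. If $m>1$ and $\bar\theta=N/(m-1)$, then
$$\sum_{i\ge0}\big(\mathbb E\|F_i\Delta x_i\|\big)^2\le4\bar\theta^2\ell\nu_\infty^2,\qquad\sum_{i\ge0}\mathbb E\|F_i\Delta P_iF_i^\top\|\le2\bar\theta\ell\nu_\infty .$$
3. If $m>3$ and $\sigma^2=(2+1/m)/(m-3)$, then
$$\sum_{i\ge0}\mathbb E\|F_i\Delta x_i\|^2\le\sigma^2\ell\nu_\infty^2,\qquad\sum_{i\ge0}\big(\mathbb E\|F_i\Delta P_iF_i^\top\|^2\big)^{1/2}\le\sqrt3\,\sigma\ell\nu_\infty .$$
In particular, $F_i\Delta x_i$ and $F_i\Delta P_iF_i^\top$ tend to zero almost surely and in mean square. Moreover, for every deterministic matrix $F$, observed or not,
$$\mathbb E\|F\Delta x_i\|^2\le\sigma^2\nu_i\operatorname{tr}(FP_i^{\rm a}F^\top).$$

*Proof.* Part 1 follows from Theorem 4.1 and Lemma 4.4. For the rest, fix a step and drop its index, keeping $\bar\theta$ and $\sigma$ as stated. Put
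$$Z=C^{-1}(\hat C-C)C^{-1},\qquad X=FMC,\qquad b=CB .$$
Then $F\Delta x=XZb$ and $F\Delta PF^\top=XZX^\top$. By (3.1), $b\sim\mathcal N(0,Q)$, independently of $Z$.

*Part 2.* Under a prior covariance $P$, the linear estimator $CB$ of $z$ has error covariance $CPC+CSC=C+C(P-I)C$. This dominates the optimal error covariance $\mathcal C(P,S)$. Hence $Z\preceq\hat P_\Theta-I$.

Thus $Z$ is the difference of the positive semidefinite matrices $\hat P_\Theta$ and $\hat P_\Theta-Z$. Both have mean $\Theta$, and $\Theta\preceq\bar\theta I$ by (4.1). For either of them, say $Y$,
$$\mathbb E\|XYX^\top\|\le\bar\theta\|X\|^2,\qquad\mathbb E\|XYb\|\le\big(\mathbb E\operatorname{tr}(XYX^\top)\;\mathbb E\,b^\top Yb\big)^{1/2}\le\bar\theta\sqrt\nu\,\|X\| .$$
Now sum using Lemma 3.2.

*Part 3.* Work in an eigenbasis of $S$. For $S\succ0$, equations (4.2) and (4.3) identify $Z$ with the matrix $Z$ of Appendix A. The constant in Lemma A.3 decreases with $m$, so
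$$\mathbb EZ_{jk}^2\le\sigma^2\qquad\text{for all }j,k .$$
For singular $S$, the same bound follows by applying Lemma 4.2 and Fatou's lemma to $S+\epsilon I$.

The law of $Z$ is invariant under conjugation by diagonal sign matrices. Hence $\mathbb EZ_{jk}Z_{j'k'}=0$ unless the four indices pair up. It follows that $\mathbb E[ZQZ]$ is diagonal with entries at most $\sigma^2\nu$, and so
$$\mathbb E\|XZb\|^2\le\sigma^2\nu\|X\|^2 .$$
With $Y=X^\top X$, each of the three pairings contributes at most $\sigma^2(\operatorname{tr}Y)^2$ to $\mathbb E\operatorname{tr}(ZYZY)$, since $Y_{jk}^2\le Y_{jj}Y_{kk}$. Thus
$$\mathbb E\|XZX^\top\|^2\le3\sigma^2\|X\|^4 .$$
Lemma 3.2 gives the two sums, and summability gives almost sure convergence. Finally, $C^2\preceq C$ implies $\|X\|^2\le\operatorname{tr}(FP^{\rm a}F^\top)$ for any $F$. ∎

*Remark.* In the scalar setting of [1] we have $\nu_\infty\le1$. Part 2 then applies for $N\ge3$. For $N\ge5$, part 3 gives almost sure convergence of the optimally inflated filter with no growth condition on the model.

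## 5 Extending Exact Inflation to an Unknown Initial Covariance

The matrix $\Theta_i$ depends on $P_0$, as do the factors of [1]. We now allow the filter to see only the anomalies $A=A_0$.

Fix a step, and define $S$ as before but with $I$ in place of $P_0^{1/2}$, so that $S$ does not involve $P_0$. Write $S=J^\top J$, where $J$ has $d=\operatorname{rank}S$ rows. A *rule* is a measurable map $A\mapsto\hat P(A)\succeq0$, not depending on $P_0$, that supplies the initial covariance. It is *exact* if
$$\mathbb E\,\mathcal C(\hat P(A),S)=\mathcal C(P_0,S)\qquad\text{for every }P_0\succ0 .$$
By Lemma 3.1, an exact rule reproduces the Kalman mean and covariance in expectation.

**Theorem 5.1 (Exact adaptive inflation).** Under Assumptions 2.1–2.4, an exact rule exists if and only if $N>d$.

For $N>d$, let $\mathcal E$ be an independent $d\times N$ standard Gaussian matrix, and let $\Pi$ be the orthogonal projection onto $\ker(JA+\mathcal E)$. Put
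$$\Lambda=A^\top SA,\qquad\Gamma=\frac{\mathbb E[\Pi\mid A]}{N-d},\qquad\Xi=N(\Gamma^{-1}-\Lambda)^{-1}.$$
Then $\hat P=A\Xi A^\top/N$ is exact. The matrix $\Xi$ depends only on $\Lambda$ and satisfies $\Xi\succeq I$. If $N\ge d+2$, then also $\Xi\preceq\frac N{N-d-1}I$. Among exact rules, this one minimizes the variance of every linear functional of the analysis covariance.

*Proof.* Let $k=N-d$, and suppose first that $k\ge1$.

*Bounds.* The matrix $\Gamma$ is unchanged by left orthogonal transformations of $JA$, and is conjugated by right ones. So it depends only on $\Lambda$, and we may take $JA=[\operatorname{diag}(\sqrt{\lambda_j})\ \ 0]$, with $\lambda_j=0$ for $j>d$. Sign changes show that $\Gamma=\operatorname{diag}(\gamma_j)$. We must prove
$$k-1<1/\gamma_j-\lambda_j\le N.\tag{5.1}$$

Let $j\le d$. Let $t\le1$ be the squared distance from the $j$-th coordinate vector to the span of the other $d-1$ rows of $JA+\mathcal E$. Project row $j$ onto the $(k+1)$-dimensional complement of that span. Given the other rows, this shows
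$$\Pi_{jj}\overset d=t\,\frac{\chi_k^2}{\chi_k^2+\chi_1^2(\lambda_jt)},$$
with independent central and noncentral chi-square variables. The Poisson mixture representation of the latter gives $\gamma_j=\mathbb E\varphi(t)$, where
$$\varphi(t)=\mathbb E\frac t{k+1+2\mathsf P},\qquad\lambda_j\varphi(t)=\mathbb E\Big[\frac{2\mathsf P}{k-1+2\mathsf P};\ \mathsf P\ge1\Big],\qquad\mathsf P\sim\operatorname{Poisson}(\lambda_jt/2).$$
Hence $\varphi$ is increasing and $(k-1+\lambda_j)\varphi(1)<1$. This proves the left side of (5.1).

For the right side, let $g$ be the $j$-th column of the other rows, and let $X$ consist of their remaining columns. Then $g$ is centered and $t=(1+g^\top(XX^\top)^{-1}g)^{-1}$. Condition on $g$ and rotate it onto the first axis. This gives $g^\top(XX^\top)^{-1}g=\|g\|^2/\delta^2$, where $\delta$ is the distance from the first rotated row of $X$ to the span of the others.

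Conditionally on those others, $\delta^2$ is noncentral $\chi^2_{k+1}$, which stochastically dominates the central law. So $\gamma_j$ can only decrease if all rows other than $j$ are centered. In that case the kernel is a uniformly random $k$-dimensional subspace of the hyperplane orthogonal to row $j$. The one-row computation and Jensen's inequality give
$$\gamma_j\ge\mathbb E\frac1{N+2\mathsf P}\ge\frac1{N+\lambda_j},\qquad\mathsf P\sim\operatorname{Poisson}(\lambda_j/2).$$

For $j>d$ we have $\gamma_j\le1/k$. The same comparison, applied to all $d$ rows, gives $\gamma_j\ge1/N$. This completes (5.1).

*Exactness.* We apply the classical residual identity of Gaussian regression [15] to perturbed observations [18]. Given $JA+\mathcal E$, the columns of $A$ are independent Gaussians with covariance $\mathcal C(P_0,S)$. The conditional mean of $A$ is a left multiple of $JA+\mathcal E$, so $\Pi$ annihilates it. Since $\Pi$ has rank $k$, we obtain $\mathbb E[A\Gamma A^\top]=\mathcal C(P_0,S)$. Also
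$$\mathcal C(\hat P,S)=A(N\Xi^{-1}+\Lambda)^{-1}A^\top=A\Gamma A^\top .$$
This matrix is square integrable and invariant under $A\mapsto AO$ for orthogonal $O$. It is therefore a function of the complete sufficient statistic $AA^\top$. The Lehmann–Scheffé theorem gives minimal variance.

*Necessity.* We adapt Shanbhag's argument on the admissible parameters of Wishart laws [16]. Suppose that an exact rule exists with $N\le d$. Choose state coordinates in which $J=[I_d\ \ 0]$. Take $P_0=\operatorname{diag}(\Sigma^{-1},I)$, where $\Sigma\succ0$ is $N\times N$.

The matrix $I-J\,\mathcal C(\hat P,S)J^\top=(I+J\hat PJ^\top)^{-1}$ is positive definite and has mean $(I+JP_0J^\top)^{-1}$. Let $a$ consist of the first $N$ rows of $A$. Let $f(a)\in[0,N]$ be the trace of the leading $N\times N$ block of this matrix, averaged over the other rows of $A$. Then, for a constant $c>0$,
$$\int f(a)\,e^{-\operatorname{tr}(\Sigma aa^\top)/2}\,da=c\,(\det\Sigma)^{-N/2}\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big).$$
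Let $\mathcal D$ be the constant-coefficient differential operator in $\Sigma$ that multiplies $e^{-\operatorname{tr}(\Sigma X)/2}$ by $\det X$. It maps the left side to a nonnegative function. Replacing $\Sigma$ by $\epsilon\Sigma$, rescaling, and letting $\epsilon\to0$ gives
$$\mathcal D\big[(\det\Sigma)^{-N/2}\operatorname{tr}\Sigma\big]\ge0.\tag{5.2}$$

Now let $X$ be an $N\times N$ Wishart matrix with $p\ge N+2$ degrees of freedom and scale $\Sigma^{-1}$. The means of its inverse and of its principal minors [15] give
$$\mathbb E\operatorname{tr}X^{-1}=\frac{\operatorname{tr}\Sigma}{p-N-1},\qquad\mathbb E[\det X\operatorname{tr}X^{-1}]=\frac{\operatorname{tr}\Sigma}{\det\Sigma}\prod_{l=0}^{N-2}(p-l).$$
Differentiating under the Wishart integral, we obtain
$$\mathcal D\big[(\det\Sigma)^{-p/2}\operatorname{tr}\Sigma\big]=(p-N-1)\Big[\prod_{l=0}^{N-2}(p-l)\Big](\det\Sigma)^{-p/2-1}\operatorname{tr}\Sigma .$$
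After multiplication by $(\det\Sigma)^{p/2}$, both sides are polynomials in $p$. The identity therefore holds at $p=N$, where the constant is $-N!$. This contradicts (5.2). ∎

## 6 Conclusions

For perfect, invertible linear Gaussian systems, exact inflation has two sharp thresholds. With a known initial covariance, the number of anomalies must exceed the degrees of freedom for signal, which allows severe undersampling. With an unknown initial covariance, it must exceed the rank of the information matrix. In the first case, $N>\nu_\infty+3$ also gives almost sure convergence of observed quantities, whatever the growth of the model.

These results describe what inflation can achieve, and we make no claim that the matrices are cheap to compute. We have not treated model error. We also do not know whether the condition $N>3\nu_{i+1}+21$ for monotonicity can be lowered to the existence threshold.

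## Appendix A Probability results for Wishart resolvents

Let $G$ be a standard Gaussian matrix with $N$ columns, let $W=GG^\top$ and $K=\operatorname{diag}(\kappa_j)\succ0$, and put $U=(K+W)^{-1}$. Define
$$r_j=\mathbb EU_{jj}=\frac1{\kappa_j+\omega_j},\qquad q_j=1-\kappa_jr_j=\omega_jr_j\in(0,1),\qquad m=N-\sum_jq_j>0,$$
$$Z_{jk}=-\frac{U_{jk}-\mathbb EU_{jk}}{\sqrt{q_jr_jq_kr_k}},\qquad\sigma^2=\frac{2+1/m}{m-3}\quad(m>3).$$
Our main tool is an exact average over rotations of two rows of $G$.

**Lemma A.1.** Fix $j\ne k$. There is a $\sigma$-field, with conditional expectation $\langle\cdot\rangle$, and a nonconstant random variable $w\ge0$, with the following properties. For $l\in\{j,k\}$, write $\rho_l=\langle U_{ll}\rangle$ and $v_l=\langle U_{ll}^2\rangle-\rho_l^2$. Then
$$\rho_l=\frac1{\kappa_l+w},\qquad\langle U_{jj}U_{kk}+U_{jk}^2\rangle=\rho_j\rho_k,\tag{A.1}$$
$$\langle U_{jk}^2\rangle=\sqrt{v_jv_k}=v_j\rho_k^2/\rho_j^2\le\rho_j\rho_k/2,\tag{A.2}$$
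$$\langle U_{jj}^2U_{kk}+3U_{jj}U_{jk}^2\rangle=(\rho_j^2+v_j)\rho_k+v_j\rho_k^2/\rho_j.\tag{A.3}$$

*Proof.* By the Schur complement formula, the $\{j,k\}$ block of $U$ is $(\operatorname{diag}(\kappa_j,\kappa_k)+W')^{-1}$. Here $W'\succeq0$ does not involve $\kappa_j$ or $\kappa_k$. Rotating rows $j,k$ of $G$ conjugates $W'$. So, conditionally on its eigenvalues $a\ge b$, the matrix $W'$ is $\operatorname{diag}(a,b)$ rotated by a uniform angle $\phi$. We condition on $a,b$.

Put
$$a_l=\sqrt{\kappa_l+a},\quad b_l=\sqrt{\kappa_l+b},\quad e_l=\frac{a-b}{a_l^2b_l^2},\quad\alpha=a_jb_k,\quad\beta=b_ja_k,\quad\xi=\frac{\alpha^2}{\alpha^2+\beta^2\tan^2\phi}.$$
The matrix being inverted has determinant $\alpha^2\cos^2\phi+\beta^2\sin^2\phi$. Therefore
$$U_{jj}=b_j^{-2}-e_j\xi,\qquad U_{kk}=a_k^{-2}+e_k\xi,\qquad U_{jk}^2=e_je_k\,\xi(1-\xi).$$
Since $\tan\phi$ is Cauchy, $\langle\xi\rangle=p:=\alpha/(\alpha+\beta)$. Applying $\alpha\partial_\alpha$ gives $\langle\xi(1-\xi)\rangle=p(1-p)/2$. The conditional variance of $\xi$ therefore has this same value. This proves the second identity in (A.1) and the first in (A.2).

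Substituting $p$ gives
$$\rho_l=\frac{a_ja_k+b_jb_k}{(\alpha+\beta)\,a_lb_l}.$$
Thus $e_k=e_j\rho_k^2/\rho_j^2$, which gives the second identity in (A.2). The inequality there follows from $U_{jk}^2\le U_{jj}U_{kk}$.

The identity
$$(a_jb_j-a_kb_k)(\alpha+\beta)=(\kappa_j-\kappa_k)(a_ja_k+b_jb_k)$$
shows that $w=1/\rho_l-\kappa_l$ is the same for $l=j$ and $l=k$. It is nonnegative because $U_{ll}\le1/\kappa_l$. It is continuous in $G$ and vanishes at $G=0$, while $q_j>0$, so it is not almost surely constant.

Finally, apply $-\partial/\partial\kappa_j$ to the second identity in (A.1), with $a,b$ fixed. Using $-\partial U_{ll'}/\partial\kappa_j=U_{lj}U_{jl'}$ and (A.2) gives (A.3). ∎

Both $\rho_j$ and $\rho_k$ are strictly decreasing functions of $w$. Hence
$$\zeta_{jk}:=\frac{\operatorname{Cov}(\rho_j,\rho_k)}{q_jr_jq_kr_k}>0 .$$
Taking expectations in $\rho_j-\rho_k=(\kappa_k-\kappa_j)\rho_j\rho_k$ and dividing by $r_jr_k$ gives
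$$\omega_k-\omega_j=\zeta_{jk}\,q_jq_k(\kappa_k-\kappa_j).\tag{A.4}$$

We also need a form of the Stein–Haff identity [17]. Fix $j$, write $u=U_{jj}$, and let $f=f(u)$ be a polynomial. We have
$$\partial U_{ab}/\partial G_{jl}=-U_{aj}(G^\top U)_{lb}-(UG)_{al}U_{jb}.$$
Gaussian integration by parts in row $j$ therefore gives
$$\mathbb E[(WU)_{jj}f]=\mathbb E\big[(N-\operatorname{tr}WU)\,uf-(f+2uf')(UWU)_{jj}\big].$$
Substituting $WU=I-KU$ turns this into
$$\mathbb E\big[(1-(\kappa_j+m)u)f+(f+2uf')u\big]=\sum_k\kappa_k\,\mathbb E\big[(U_{kk}-r_k)uf+(f+2uf')U_{jk}^2\big].\tag{A.5}$$

**Lemma A.2.** For every $j$, $m-q_j\le\omega_j\le m$. If $q_j>q_k$, then $\omega_j<\omega_k$.

*Proof.* Take $f=1$ in (A.5). By (A.1), each term with $k\ne j$ equals $\kappa_k\operatorname{Cov}(\rho_j,\rho_k)\ge0$. The term $k=j$ is at least $\kappa_jr_j^2$. Dividing by $r_j$ gives $\omega_j-m+1\ge1-q_j$, which is the lower bound.

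For the upper bound, append an independent Gaussian row $g^\top$ with parameter $\kappa_0>\kappa_j$. Mark the quantities of the enlarged system by a plus. Then $U^+_{00}=1/(\kappa_0+\chi)$, where $\chi=g^\top(I-G^\top UG)g$ has mean $m$. By (A.4) and Jensen's inequality, $\omega_j^+\le\omega_0^+\le m$. As $\kappa_0\to\infty$, bounded convergence gives $\omega_j^+\to\omega_j$.

Finally, $q_l=\mathbb E[w/(\kappa_l+w)]$ for $l=j,k$. So $q_j>q_k$ forces $\kappa_j<\kappa_k$, and (A.4) applies. ∎

**Lemma A.3.** If $m>3$, then $\mathbb EZ_{jj}^2\le\sigma^2$, and $\zeta_{jk}+\mathbb EZ_{jk}^2\le\sigma^2$ for $j\ne k$.

*Proof.* Take $f=u-c$ in (A.5), with $c=1/(\kappa_j+m)$. We first show that each term with $k\ne j$ is nonnegative. By (A.1) and (A.3), the conditional expectation of its integrand is
$$(\rho_k-r_k)\rho_j(\rho_j-c)+v_j\big(\rho_k-r_k+\rho_k^2/\rho_j\big).$$
Put
$$x=\kappa_j+w,\quad y=\kappa_k+w,\quad x_*=\kappa_j+\omega_k,\quad y_*=\kappa_k+\omega_k,\quad t=w-\omega_k .$$
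Subtracting the mean-zero variable $(\rho_k-r_k)x_*^{-1}(x_*^{-1}-c)$ leaves
$$\frac{t^2}{xx_*yy_*}\Big(\frac1x+\frac1{x_*}-c\Big)+v_j\,\frac{x_*y_*-t^2}{y^2y_*}.$$
By Lemma A.2, $c\le1/x_*$, so the first summand is at least $t^2/(x^2x_*yy_*)$. There are two cases.

- If $t\le0$, then $t^2\le\omega_k^2\le x_*y_*$, and the second summand is nonnegative.
- If $t>0$, then $x>x_*$. By (A.2), $v_j\le y/(2x^3)$, so the second summand is at least $-t^2/(2x^3yy_*)$.

In both cases the sum is nonnegative.

We may thus keep only $k=j$ on the right of (A.5). Dropping the index $j$ and rearranging,
$$(\kappa+m)\,\mathbb E(u-c)^2\le q\,\mathbb E[3u^2-cu]-\kappa\operatorname{Cov}(u,4u^2-2cu).$$
The covariance equals $\mathbb E[(u-r)^2(4u+4r-2c)]$, which is nonnegative since $r\ge c$. Also $1-c/r=(m-\omega)c\le1/m$. Therefore
$$(\kappa+m-3q)\operatorname{Var}u\le qr^2(2+1/m).$$
Multiply by $q$, and note that
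$$q(\kappa+m)-3q^2=m-(1-q)(m-\omega)-3q^2\ge m-q-2q^2\ge m-3 .$$
This gives $\operatorname{Var}u\le\sigma^2q^2r^2$, the first claim.

For $j\ne k$, equation (A.2), the Cauchy–Schwarz inequality and the law of total variance give
$$\operatorname{Cov}(\rho_j,\rho_k)+\mathbb EU_{jk}^2\le\sqrt{(\operatorname{Var}\rho_j+\mathbb Ev_j)(\operatorname{Var}\rho_k+\mathbb Ev_k)}\le\sigma^2q_jr_jq_kr_k .\qquad∎$$

**Lemma A.4.** If $m>3$ and $\sigma^2\le1$, then $\mathbb EZ_{jk}^2\ge(1-\sigma^2)/N$ for all $j,k$.

*Proof.* For $j\ne k$, integration by parts in row $j$ and (A.1) give
$$-\mathbb E[W_{jk}U_{jk}]=r_j-\kappa_k\,\mathbb E[\rho_j\rho_k]=r_jq_k\big[1-\zeta_{jk}q_j(1-q_k)\big].$$
Multiply this by the same identity with $j$ and $k$ exchanged. Since $q_j(1-q_k)+q_k(1-q_j)\le1$,
$$\big(\mathbb E[W_{jk}U_{jk}]\big)^2\ge q_jr_jq_kr_k(1-\zeta_{jk}).$$
The claim follows from the Cauchy–Schwarz inequality, $\mathbb EW_{jk}^2=N$, and $\zeta_{jk}\le\sigma^2$.

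For $j=k$, integration by parts and Lemma A.3 give
$$-\operatorname{Cov}(W_{jj},u)=2\,\mathbb E[u(1-\kappa_ju)]=2(q_jr_j-\kappa_j\operatorname{Var}u)\ge2q_jr_j(1-\sigma^2/4).$$
Since $\operatorname{Var}W_{jj}=2N$, we conclude that $\mathbb EZ_{jj}^2\ge2(1-\sigma^2/4)^2/N\ge(1-\sigma^2)/N$. ∎
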